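\documentclass[11pt]{amsart}

\usepackage{times}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\euler{\mathcal{E}}
\def\reach{\mathcal{R}}
\def\cone{\mathcal{C}}
\def\rigid{\mathcal{K}}
\def\Vsp{\mathcal{V}}
\def\Sym{\mathrm{Sym}}
\def\ending{\hfill$\square$}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title[Controllability by a single localized force]{Approximate Controllability of the Navier--Stokes System with No-Slip Walls by a Single Localized Force}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We show that the Navier--Stokes system in a smooth bounded two- or three-dimensional domain with no-slip walls is globally approximately controllable, in any time, by a force $u(t)b(x)$ with one scalar input $u$. The profile $b$ is supported in a prescribed open set and does not depend on the viscosity. In dimension two it is smooth and explicit; in dimension three it is continuous. We prove that one such force imitates all stresses supported in a small ball, and conclude by means of a recent theorem of Huang, Liu and Zhuo on distributed controls.
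\end{abstract}

\maketitle

\section{Introduction}

A linear system $\dot x=Ax+bu$ can be made controllable by a choice of the vector $b$ exactly when $A$ has a cyclic vector. Baryshnikov and Sarychev \cite{BS} took this as the model of a {\em design problem}: the uncontrolled dynamics is given, and one looks for a control space of the least dimension which makes it controllable. For mechanical systems with a quadratic drift they obtained a sufficient condition in terms of cyclic subspaces of an associative algebra, and pointed to the equations of fluid motion as the infinite-dimensional counterpart.

We solve the design problem for approximate controllability of a viscous fluid in a container. The least dimension is one, even when the force is confined to an arbitrarily small region.

\subsection{Motivation: a viscous fluid in a container}

Let $\Omega\subset\Real^d$, $d=2,3$, be a bounded connected open set with $C^\infty$ boundary, and let $\nu>0$. Consider
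\begin{equation}\label{ns}
\partial_tv+v\cdot\nabla v-\nu\Delta v+\nabla p=\sum_{j=1}^r u_j(t)b_j(x),\qquad \dv v=0,\qquad v|_{\partial\Omega}=0 .
\end{equation}
The profiles $b_j$ are fixed once and for all, and only their amplitudes $u_j$ are at our disposal.

{\bf Question.} {\it Given a nonempty open set $\omega\subset\Omega$, what is the least number $r$ of profiles, supported in $\omega$ and independent of $\nu$, for which \eqref{ns} is approximately controllable in any time?}

Agrachev \cite[Section VII]{Ag} asked whether any finite $r$ will do on the torus, and raised the same problem for other boundary conditions. Theorem \ref{main} below gives $r=1$ for \eqref{ns}. For $d=2$ the profile is a sum of three smooth circular vortices, and it serves in every domain which contains its support. For $d=3$ our profile is continuous and depends on $\Omega$; we do not know whether it can be taken smooth.

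\subsection{Algebraic reformulation}

Let $P$ be the Helmholtz projection and $A=-P\Delta$ the Stokes operator. Put
\[
v\odot w=\tfrac12(v\otimes w+w\otimes v),\qquad \euler(v,w)=-P\dv (v\odot w).
\]
With one solenoidal profile, \eqref{ns} becomes
\begin{equation}\label{one}
\dot v=\euler(v,v)-\nu Av+u(t)b .
\end{equation}

The criterion of \cite{BS} starts from those $\xi$ in the control space $\mathcal B$ for which $\euler(\xi,\xi)\in\mathcal B$. It requires $\mathcal B$ to be cyclic for the algebra generated by the operators $L_\xi=2\euler(\xi,\cdot)$. This cannot happen when $\mathcal B=\Real b$. Indeed, $\euler(b,b)$ is orthogonal to $b$, so either there are no such operators, or they annihilate $b$. The saturation method of \cite{AS,Sh} stops at its first step for the same reason: fast oscillations of $u$ push the state along $\euler(b,b)$, but not in the opposite direction.

We get around this in two ways. In the plane we place $b$ on a {\em periodic orbit} of the Euler equation $\dot v=\euler(v,v)$. The propagators of the linearization along this orbit play the role of the operators $L_\xi$, and they do not preserve $\Real b$. In space we let $b$ have infinitely many scales. Viscosity suppresses the response of the scales which are too fine for the frequency of $u$, so that each frequency sees its own truncation $b_n$ of $b$. The directions $\euler(b_n,b_n)$ can then be prescribed.

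Both constructions yield internal stresses, which exert no net force and no torque. These remaining components are obtained from the wall.

\subsection{Prior work}

Approximate controllability on the torus by finitely many Fourier modes is due to Agrachev and Sarychev \cite{AS} for $d=2$ and to Shirikyan \cite{Sh} for $d=3$. We use their method in a form close to \cite{GHM}. Nersesyan and Rissel \cite{NR} localized the force at the price of time-dependent profiles. Buffe, Duca and Parada \cite{BDP} answered Agrachev's question on the torus, with 8 profiles for $d=2$ and 24 for $d=3$. For planar domains with no-slip walls, Zhao \cite{Zh} constructed 33 localized fields with a local saturation property and used them to prove mixing.

Global controllability with no-slip walls by {\em arbitrary} forces supported in a ball, a problem of J.-L.~Lions, was settled in the preprint \cite{HLZ} of Huang, Liu and Zhuo. We quote their result as Proposition \ref{hlz} and use it in the last step of our proof. The scheme of imitating distributed controls and then invoking a theorem about them is also that of \cite{BDP}. The ``scalar controls'' of \cite{HLZ,HLZZ} are forces of a fixed direction whose magnitude is a free function of $t$ and $x$, so their control space is infinite-dimensional. Those papers also exploit the traces of potential flows on the wall. The duality argument in Step 3 of our Proposition \ref{wall} appears in \cite[Section 3.1]{HLZZ}.

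For the multidimensional rigid body, control by very few torques was studied in \cite{Sa}. In finite dimensions, recurrence of the drift is a classical means of reversing a one-sided direction. Our periodic extension combines this idea with Coron's return method \cite{Co}. Euler flows in which small vortices ride on a larger steady flow go back to \cite{CF}; for the rotating version see \cite{EFR}. The three-dimensional profile is built by Nash's iteration \cite{Na}, which was adapted to the Euler equations in \cite{DS}; for steady flows see \cite{CS,EPP}. Here the Reynolds defects of that iteration serve as the controls.

\subsection{Plan of the paper}

Section \ref{ext} defines extending directions and states the main result, together with the local statement on which it rests. Section \ref{impl} derives the former from the latter. Section \ref{ex} constructs the two profiles and proves the local statement. The perturbation arguments are collected in the Appendix.

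\section{Extending directions of a single-input system}\label{ext}

The substitution $v(t)=\nu\tilde v(\nu t)$, $u(t)=\nu^2\tilde u(\nu t)$ leaves $b$ unchanged. Since all times and all data are to be covered, we take $\nu=1$ in the proofs.

Let $H$, $X$, $\Vsp$ be the closures of the solenoidal fields of class $C_c^\infty(\Omega)$ in $L^2$, $L^4$, $H^1$ respectively. Thus $\Vsp\subset X\subset H$. Our state space is $X$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\Sym$ for the symmetric $d\times d$ matrices.

We recall some classical facts \cite{Gi,GM,Te}. The semigroup $S(t)=e^{-tA}$ is bounded and analytic on $X$, and for bounded $t>0$
\begin{equation}\label{smooth}
\|S(t)P\dv F\|_4\le Ct^{-7/8}\|F\|_2 .
\end{equation}
A {\em solution} with initial value $v_0$ and force $g$ is a bounded $X$-valued solution of
\begin{equation}\label{mild}
\begin{split}
v(t)&=z(t)+\int_0^tS(t-s)\euler(v(s),v(s))\,ds,\\
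z(t)&=S(t)v_0+\int_0^tS(t-s)g(s)\,ds .
\end{split}
\end{equation}
Here $g\in L^1(0,T;X)$, or $g=P\dv F$ with $F\in L^\infty(0,T;L^2)$. The first equation makes sense for any piecewise continuous {\em linear response} $z$. In particular we allow jumps of the state: a jump by $\xi$ at time $t_j$ adds $S(t-t_j)\xi$ to $z(t)$ for $t\ge t_j$.

Solutions are unique, exist locally, and continue as long as they are bounded in $X$. For $d=2$ the unforced ones are global. If $v_0\in\Vsp$ and $g\in L^2(0,T;H)$, solutions without jumps are the same as strong solutions, those of class $C([0,T];\Vsp)\cap L^2(0,T;H^2)$. For $t>0$ the unforced flow is continuous from its domain in $X$ to $\Vsp$, and for $d=2$ also from $H$ to $\Vsp$.

\subsection{Reachable sets and extensions}

The three lemmas of this subsection are proved in the Appendix. The first two do not involve $b$.

\begin{lem}\label{stab}
Given $M,T_0>0$, there is $C$ with the following property. Let $T\le T_0$, and let $y,z:[0,T]\to X$ be piecewise continuous, with $\|y\|_4\le M$. Suppose that the defect
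\[
\varrho=\sup_{t\le T}\Big\|z(t)+\int_0^tS(t-s)\euler(y(s),y(s))\,ds-y(t)\Big\|_4
\]
is less than $1/C$. Then the solution $v$ with linear response $z$ exists on $[0,T]$, and $\|v-y\|_4\le C\varrho$. \ending
\end{lem}

\begin{lem}\label{aver}
Let $\xi\in X$ and $M,T_0,\varepsilon>0$. For every sufficiently large $N$ there is $\eta>0$ with the following property. Let $\bar v$ be a solution on $[0,T]$, $T\le T_0$, with the force $\euler(\xi,\xi)$ and with $\|\bar v\|_4\le M$. Let $\xi'\in X$ satisfy $\xi'-\xi=P\dv F$, $\|F\|_2\le\eta$. Then the solution $v$ with initial value $\bar v(0)$ and force $\sqrt2N\cos(Nt)\xi'$ exists on $[0,T]$, and
\[
\|v(t)-\bar v(t)-\sqrt2\sin(Nt)\xi\|_4\le\varepsilon,\qquad 0\le t\le T .
\]
\ending
\end{lem}

Fix $b\in X$. Let $\reach_T(v)$ be the closure in $X$ of the set of states which \eqref{one} attains from $v$, in time at most $T$, with piecewise continuous controls. Put $\reach(v)=\bigcap_{T>0}\reach_T(v)$. By Lemma \ref{stab}, the endpoint map of a fixed control has an open domain and is continuous. Hence
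\begin{equation}\label{trans}
w\in\reach_T(v)\quad\Longrightarrow\quad\reach_{T'}(w)\subset\reach_{T+T'}(v).
\end{equation}
It follows that
\[
\cone=\{\xi\in X\,|\ v+s\xi\in\reach(v)\ \mbox{for all}\ v\in X,\ s\ge0\}
\]
is a closed convex cone. The elements of the closed subspace $E=\cone\cap(-\cone)$ are the {\em extending directions} of $b$.

\begin{lem}\label{basic}
\begin{enumerate}
\item[i)] Let $v_0,g\in X$. For small $T$ the solution with initial value $v_0$ and force $g/T$ exists on $[0,T]$, and its endpoint tends to $v_0+g$ as $T\to0$. In particular $b\in E$.
\item[ii)] If $v$ is a solution on $[0,T]$ with a force in $L^1(0,T;E)$, then $v(T)\in\reach_{2T}(v(0))$.
\item[iii)] If $\xi\in E\cap C^\infty(\overline\Omega)$, then $\euler(\xi,\xi)\in\cone$. \ending
\end{enumerate}
\end{lem}

\subsection{Main result}

\begin{thm}\label{main}
Let $\Omega\subset\Real^d$, $d=2,3$, be a smooth bounded domain and $\omega\subset\Omega$ a nonempty open set. There is a solenoidal field $b$ with compact support in $\omega$, of class $C^\infty$ if $d=2$ and continuous if $d=3$, with the following property. For all $\nu,T,\varepsilon>0$ and all $v_0,v_1\in\Vsp$ there is a piecewise continuous $u:[0,T]\to\Real$ such that \eqref{one} has a strong solution on $[0,T]$ with
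\[
v(0)=v_0,\qquad \|v(T)-v_1\|_{H^1}<\varepsilon .
\]
\ending
\end{thm}

The only property of $b$ which the proof uses is the following one. It does not depend on \cite{HLZ}.

\begin{thm}\label{local}
For $\Omega$ and $\omega$ as above, there are a solenoidal field $b$, with the support and regularity stated in Theorem \ref{main}, and an open ball $D$ with $\overline D\subset\omega$, such that
\begin{equation}\label{stress}
P\dv\Sigma\in E\qquad\mbox{for all}\ \Sigma\in C_c^\infty(D;\Sym).
\end{equation}
\ending
\end{thm}

Theorem \ref{local} is proved in Section \ref{ex}.

\section{Implications}\label{impl}

Throughout this section we assume \eqref{stress}. Let $\rigid$ be the space of infinitesimal rigid motions of $\Real^d$, and $\rigid_0$ the subspace of those tangent to $\partial\Omega$. The flows of the latter preserve $\Omega$ and fix its centroid. So $\rigid_0$ is a Lie subalgebra of $so(d)$ and has dimension $0$, $1$ or $3$.

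\begin{prop}\label{wall}
If $f\in L^4(\Omega;\Real^d)$ vanishes outside $D$ and is orthogonal to $\rigid_0$, then $Pf\in E$.
\end{prop}

\begin{proof}
Let $\mathcal F=C_c^\infty(D;\Real^d)$. Define $\mu:\mathcal F\to\rigid^*$ by $\mu(f)K=\int f\cdot K$, and let $\mathcal F_0=\ker\mu$. Since $\mu$ is onto and $E$ is closed, it suffices to consider $f\in\mathcal F$.

1) Let a solenoidal $q\in L^{4/3}$ with zero normal trace annihilate $E$. By \eqref{stress} its symmetric gradient vanishes in $D$. So $q$ is a rigid motion there, and it annihilates $P\mathcal F_0$. By the Hahn--Banach theorem $P\mathcal F_0\subset E$.

2) A field $\xi\in P\mathcal F_0$ is smooth on $\overline\Omega$, tangent to the boundary, and a gradient outside a compact subset of $D$. Hence
\[
f_\xi=\tfrac12\nabla|\xi|^2-\xi\cdot\nabla\xi
\]
belongs to $\mathcal F$. By Lemma \ref{basic} iii), $Pf_\xi=\euler(\xi,\xi)\in\cone$. Since $\nabla K$ is skew, integration by parts gives
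\begin{equation}\label{moment}
\mu(f_\xi)K=\frac12\int_{\partial\Omega}|\xi|^2\,K\cdot n,\qquad K\in\rigid,
\end{equation}
where $n$ is the outer normal.

3) We claim that for each $K\notin\rigid_0$ the integral \eqref{moment} is positive for some $\xi\in P\mathcal F_0$.

Let $\mathcal G$ be the closure in $L^2(\partial\Omega)$ of the surface gradients of smooth functions. For $f\in\mathcal F_0$ we have $Pf=f-\nabla\pi$, with $\Delta\pi=\dv f$ and $\partial_n\pi=0$. So the traces of the fields in $P\mathcal F_0$ lie in $\mathcal G$. Denote their closure by $\mathcal G_0$.

Let $g\in\mathcal G$. By $H^2$ regularity for the Neumann problem, there is a unique $h\in L^2(\Omega)$ of mean zero with
\[
\int_\Omega h\,\Delta\pi=\int_{\partial\Omega}g\cdot\nabla\pi\qquad\mbox{for all}\ \pi\in H^2(\Omega)\ \mbox{with}\ \partial_n\pi=0 .
\]
Compactly supported $\pi$ show that $h$ is harmonic. The linear map $g\mapsto h$ is injective, because every smooth function on $\partial\Omega$ has an extension with $\partial_n\pi=0$.

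If $g\perp\mathcal G_0$, then $\nabla h$ annihilates $\mathcal F_0$, so it is a rigid motion in $D$. The Hessian of $h$ is then both symmetric and skew in $D$. Thus $h$ is affine in $D$, and by analyticity in $\Omega$. Therefore $\mathcal G_0$ has codimension at most $d$ in $\mathcal G$.

If $K\notin\rigid_0$, the function $K\cdot n$ is not identically zero and has zero integral. So it is positive on an open part of $\partial\Omega$. The elements of $\mathcal G$ supported in this part form an infinite-dimensional space, which must contain a nonzero $g\in\mathcal G_0$. Approximating $g$ by traces proves the claim.

4) By \eqref{moment}, the convex cone generated by the vectors $\mu(f_\xi)$ lies in the annihilator $\rigid_0^\perp\subset\rigid^*$. By 3) it lies in no closed half-space of this finite-dimensional space, so it equals $\rigid_0^\perp$. Every $f\in\mathcal F$ orthogonal to $\rigid_0$ is therefore a nonnegative combination of fields $f_\xi$ plus an element of $\mathcal F_0$. Thus $Pf\in\cone$, and the same holds for $-f$.
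\end{proof}

When $\rigid_0=0$, Proposition \ref{wall} and Lemma \ref{basic} ii) say that $b$ imitates all forces acting in $D$. In general it remains to deal with the torque about the axes of symmetry of $\Omega$.

We now quote the result on distributed controls. Part i) is \cite[Theorem 4]{HLZ}, applied to $v-v_*$ with the background field $v_*$. Part ii) is \cite[Corollary 6]{HLZ} with zero background.

\begin{prop}[\cite{HLZ}]\label{hlz}
Let $\Omega\subset\Real^d$, $d=2,3$, be a smooth bounded domain, $D$ a ball with $\overline D\subset\Omega$, $T>0$ and $v_0\in\Vsp$.
\begin{enumerate}
\item[i)] Let $v_*\in\Vsp\cap C^\infty(\overline\Omega)$ be a steady solution with a smooth force $f_*$. There is $f\in C_c^\infty((0,T)\times D;\Real^d)$ such that the strong solution with initial value $v_0$ and force $P(f_*+f)$ exists on $[0,T]$ and ends at $v_*$.
\item[ii)] The endpoints of the strong solutions on $[0,T]$ with initial value $v_0$ and forces $Pf$, $f\in C_c^\infty((0,T)\times D;\Real^d)$, are dense in $\Vsp$. \ending
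\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
By a {\em path} we mean a pair $(v,f)$, where $f$ is a bounded force supported in $D$ and $v$ is a strong solution with the force $Pf$. Its {\em torque} is the element $K\mapsto\iint f\cdot K\,dx\,dt$ of $\rigid_0^*$. Torques add under concatenation.

1) {\it If a path on $[0,T]$ has zero torque, then $v(T)\in\reach_{2T}(v(0))$.}

Let $K_i$ be a basis of $\rigid_0$. No nonzero element of $\rigid_0$ is a gradient in $D$, so there are solenoidal $\zeta_i\in C_c^\infty(D)$ with $\int\zeta_i\cdot K_j=\delta_{ij}$. Put
\[
\zeta(t)=\sum_i\zeta_i\int_0^t\!\!\int_D f\cdot K_i\,dx\,ds,\qquad \tilde v=v-\zeta .
\]
Then $\tilde v$ has the same endpoints as $v$. It is a solution with the force $P\tilde f$, where
\[
\tilde f=f-\dot\zeta+\Delta\zeta+\dv(\tilde v\otimes\tilde v-v\otimes v)\in L^2(0,T;L^4).
\]
This field vanishes outside $D$. The difference $f-\dot\zeta$ is orthogonal to $\rigid_0$ by construction. The other two terms are orthogonal to $\rigid$ by integration by parts. Proposition \ref{wall} and Lemma \ref{basic} ii) give the assertion.

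2) {\it Every $m\in\rigid_0^*$ is the torque of an arbitrarily short path from $0$ to $0$.}

We may assume $\rigid_0\ne0$. There is a finite group $G$ of isometries which preserves $\Omega$ and $D$ and fixes no nonzero element of $\rigid_0$. If $\dim\rigid_0=1$, let $G$ be generated by the reflection in a hyperplane containing the centre of $D$ and the centre, or axis, of rotation. If $\dim\rigid_0=3$, let it be generated by the reflections in two orthogonal planes, each containing the centres of $\Omega$ and $D$. The group acts on paths, and every $G$-orbit in $\rigid_0^*$ has zero sum.

Fix $\tau>0$ and choose $f_*\in C_c^\infty(D;\Real^d)$ with $\tau\int f_*\cdot K=m(K)$ for $K\in\rigid_0$. By Leray's theorem there is a smooth steady solution $v_*$ with this force \cite[Chapter II]{Te}. Proposition \ref{hlz} i) gives a path from $0$ to $v_*$ and a path from $v_*$ to $0$, each of duration $\tau$. Together they form a loop, whose torque we do not know.

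Run through the images of this loop under all elements of $G$ in succession. The resulting path has zero torque. Now insert into the original loop a stay of duration $\tau$ at $v_*$, under the force $f_*$. The torque becomes $m$, and the total duration is at most $9\tau$.

3) Let $v_0,v_1\in\Vsp$. Proposition \ref{hlz} gives arbitrarily short paths from $v_0$ to $0$, and from $0$ to a point as close to $v_1$ as we wish. Between them insert a path from 2) which cancels their torque. By 1) we conclude that $v_1\in\reach(v_0)$.

4) It remains to fix the time and the norm. Choose $t_0<T/3$ so small that the unforced flow moves $v_1$ by less than $\varepsilon$ in $H^1$ in time $t_0$. This flow then maps an $X$-neighbourhood $\mathcal N_1$ of $v_1$ into the $\varepsilon$-ball of $\Vsp$ about $v_1$.

By 3), some control steers $0$ into $\mathcal N_1$ in time at most $T/3$. It does the same for all points of a neighbourhood $\mathcal N_0$ of $0$. By Lemma \ref{stab}, unforced solutions issued from a smaller neighbourhood $\mathcal N_0'$ stay in $\mathcal N_0$ for time $T$. Using 3) again, steer $v_0$ into $\mathcal N_0'$ in time at most $T/3$. Then wait with $u=0$, steer into $\mathcal N_1$, and wait for time $t_0$. The first wait is chosen so that the total time is $T$.
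\end{proof}

\begin{cor}
Let $d=2$, let $b$ be as in Theorem \ref{main}, and let $u$ in \eqref{one} be the derivative of a single Brownian motion $\beta$. For all $v_0\in\Vsp$ and $T>0$, the law of $v(T)$ charges every nonempty open subset of $H$.
\end{cor}

\begin{proof}
The linear response is $S(t)v_0+\beta(t)b-\int_0^t\beta(s)S(t-s)Ab\,ds$. By Lemma \ref{stab}, $v(T)$ is close to the endpoint given by a control $u$ whenever $\beta$ is uniformly close to the primitive of $u$. This event has positive probability.
\end{proof}

\section{Examples}\label{ex}

We exhibit profiles satisfying \eqref{stress}, and so prove Theorem \ref{local}.

\medskip
\underline{Case 1: $d=2$.} Let $V(\tau)$ be a smooth solution of $V'=\euler(V,V)$ supported in a fixed compact subset of $\Omega$. Write $[V,W]=V\cdot\nabla W-W\cdot\nabla V$. For smooth $W\in H$ this field is solenoidal and compactly supported, so
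\begin{equation}\label{bracket}
2\euler(V,W)=-[V,W]-2P(W\cdot\nabla V).
\end{equation}
The first term generates the transport of $W$ by the flow of $V$. The second is a bounded operator on $H\cap H^k$ for each $k\ge0$. So the equation $W'=2\euler(V,W)$ has invertible propagators $\Phi(\tau,\sigma):W(\sigma)\mapsto W(\tau)$ on all these spaces.

The next proposition, proved in the Appendix, is the extension principle which we use in place of the Lie extension.

\begin{prop}\label{per}
Let $V$ be as above and periodic in time, with $V(0)\in E$. Then $\Phi(0,\tau)\zeta\in E$ for all $\zeta\in E\cap C^\infty(\overline\Omega)$ and $\tau\ge0$. \ending
\end{prop}

Call a solenoidal $\xi\in C_c^\infty(\Omega)$ {\em steady} if $\euler(\xi,\xi)=0$. Apply the proposition to $V\equiv\pm\xi$, and then differentiate at $\tau=0$. For steady $\xi\in E$ and smooth $\zeta\in E$ this gives
\begin{equation}\label{steady}
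\exp(\tau L_\xi)\zeta\in E\quad(\tau\in\Real),\qquad\euler(\xi,\zeta)\in E .
\end{equation}

{\bf 1.} {\it The profile.} Identify the plane with $\mathbb C$ and write $x^\perp=ix$. Choose the origin and the unit of length so that $\omega$ contains the closed disc $|x|\le500$. Fix a smooth function $\chi$ which equals $1$ on $[0,1/2]$, is positive on $[0,1)$ and vanishes on $[1,\infty)$. Define the vortices
\[
Z^r_a(x)=\chi(|x-a|/r)\,(x-a)^\perp,\qquad Z_a=Z_a^1 .
\]
Each of them is steady, and so is any linear combination of vortices with disjoint supports. We take
\begin{equation}\label{profile}
b=Z^{500}_0+Z^{30}_{200}+Z_{200e^{i\pi/4}} .
\end{equation}

In its {\em core} $|x-a|<r/2$ the field $Z^r_a$ is a rigid rotation. Let $W$ be smooth, solenoidal and compactly supported in the core. Then $W\cdot\nabla Z^r_a=W^\perp$ is a gradient. By \eqref{bracket},
\begin{equation}\label{rot}
2\euler(Z^r_a,W_\tau)=\frac{d}{d\tau}W_\tau ,
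\end{equation}
where $W_\tau$ is the field $W$ rotated about $a$ through the angle $\tau$.

Put $Y=Z_0^{500}$ and
\[
U_\tau=Z^{30}_{200e^{i\tau}}+Z_{200e^{i(\tau+\pi/4)}} .
\]
The eight points $c_j=200e^{ij\pi/4}$ are more than $150$ apart. Hence $U_\tau$ is steady, and it is supported in the core of $Y$. By \eqref{rot}, $V(\tau)=Y+U_\tau$ is a $2\pi$-periodic Euler flow with $V(0)=b\in E$.

{\bf 2.} {\it The whole orbit lies in $E$.} For $\tau$ in a small interval $I$ about $\pi$, and for $\tau\in I+2\pi$, the supports of $U_\sigma$ and $U_{\sigma-\tau}$ are disjoint for all $\sigma$. For such $\tau$,
\[
2\euler(V(\sigma),Y)=U'_\sigma,\qquad 2\euler(V(\sigma),U'_\sigma)=U''_\sigma,\qquad 2\euler(V(\sigma),U_{\sigma-\tau})=U'_{\sigma-\tau}.
\]
The first and third identities follow from \eqref{rot}, and the second is the derivative of the Euler equation. Therefore
\[
W(\sigma)=Y+(\sigma-\tau)U'_\sigma+U_{\sigma-\tau}
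\]
solves $W'=2\euler(V,W)$, with $W(\tau)=b$. By Proposition \ref{per},
\[
W(0)=V(-\tau)-\tau U_0'\in E .
\]
Comparing $\tau=\pi$ with $\tau=3\pi$ gives $U'_0\in E$. So $V(-\tau)\in E$ for all $\tau\in I$.

The argument can be restarted from any point of the orbit which is known to lie in $E$. Finite sums of elements of $I$ cover $\Real/2\pi\mathbb Z$, so $V(\tau)\in E$ for all $\tau$. In particular
\[
U_\sigma-U_\tau\in E\qquad\mbox{for all}\ \sigma,\tau .
\]

{\bf 3.} {\it The middle vortex moves the small one.} Let $a=200e^{i\sigma}$ satisfy $|a-c_0|<14$, and take
\[
\xi=U_0-U_{\pi/2},\qquad\zeta=U_{\sigma-\pi/4}-U_\pi .
\]
The field $\xi$ consists of vortices centred at $c_0,c_1,c_2,c_3$, and is steady. Three of the vortices of $\zeta$ are centred within distance $14$ of $c_{-1},c_4,c_5$, and do not meet the support of $\xi$. The fourth is $Z_a$, which lies in the core of $Z^{30}_{c_0}$. By \eqref{rot},
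\[
\exp(\tau L_\xi)\zeta-\zeta=Z_{c_0+e^{i\tau}(a-c_0)}-Z_a ,
\]
and this field is in $E$ by \eqref{steady}. Every circle about $c_0$ of radius less than $14$ contains such a point $a$. Thus
\begin{equation}\label{diff}
Z_p-Z_{p'}\in E\qquad\mbox{whenever}\quad|p-c_0|=|p'-c_0|<14 .
\end{equation}

{\bf 4.} {\it Two grazing vortices give a point stress.} Let $D$ be the unit disc about $c_0+10$. For $x\in D$, a unit vector $\ell$ and $0<\varepsilon<1$, put
\[
p=x+(1-\varepsilon)\ell,\quad q=x-(1-\varepsilon)\ell,\quad p'=c_0+i(p-c_0),\quad q'=c_0-(q-c_0).
\]
By \eqref{diff}, the steady fields $Z_p-Z_{p'}$ and $Z_q-Z_{q'}$ lie in $E$. Among these four vortices only $Z_p$ and $Z_q$ overlap. So \eqref{steady} gives
\begin{equation}\label{lens}
P\dv Q_\varepsilon(\cdot-x)\in E,\qquad Q_\varepsilon=Z_{(1-\varepsilon)\ell}\odot Z_{-(1-\varepsilon)\ell}.
\end{equation}
We have $Q_\varepsilon=\rho_\varepsilon\,(-\ell^\perp\otimes\ell^\perp+O(\sqrt\varepsilon))$, where
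\[
\rho_\varepsilon(y)=\chi(|y-(1-\varepsilon)\ell|)\,\chi(|y+(1-\varepsilon)\ell|).
\]
This function is nonnegative, has positive integral, and is supported in $|y|\le\sqrt{2\varepsilon}$.

Integrate \eqref{lens} in $x$ against $\varphi\in C_c^\infty(D)$, and divide by $\int\rho_\varepsilon$. As $\varepsilon\to0$, the tensors $\varphi*Q_\varepsilon/\int\rho_\varepsilon$ converge to $-\varphi\,\ell^\perp\otimes\ell^\perp$ in $C^1$. Hence $P\dv(\varphi\,\ell^\perp\otimes\ell^\perp)\in E$. The matrices $\ell^\perp\otimes\ell^\perp$ span $\Sym$, so \eqref{stress} holds for the profile \eqref{profile}. \ending

\medskip
\underline{Case 2: $d=3$.} Let $D$ be any ball with $\overline D\subset\omega$. Call a pair $(\beta,R)$ {\em admissible} if $\beta\in C_c^\infty(D;\Real^3)$ is solenoidal, $R\in C_c^\infty(D;\Sym)$, and
\[
\euler(\beta,\beta)=P\dv R .
\]
We first show that $R$ can be changed at will by adding to $\beta$ the curl of a small field.

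{\bf 1.} {\it Let $(\beta,R)$ be admissible, $a$ a unit vector, $\varphi\in C_c^\infty(D)$ and $\varepsilon>0$. There is an admissible pair $(\beta+\curl\Psi,\ R-\varphi^2a\otimes a+R')$ with $\Psi\in C_c^\infty(D;\Real^3)$ and}
\[
\|\Psi\|_\infty+\|R'\|_\infty<\varepsilon,\qquad\|\curl\Psi\|_\infty\le4\|\varphi\|_\infty+\varepsilon .
\]

For $k\ne0$ and $p\perp k$, consider the constant-coefficient operator
\[
\mathcal D^k_p\psi=|k|^{-2}\curl(\psi\,p\times k),
\]
which maps functions to solenoidal fields. Since $k\times(p\times k)=|k|^2p$, for $p,q\perp k$, $\psi\in C_c^\infty(D)$ and $\lambda\to\infty$ we have
\begin{align}
\lambda^{-1}\mathcal D^k_p\big(\psi\sin(\lambda k\cdot x)\big)&=\psi\cos(\lambda k\cdot x)\,p+O(\lambda^{-1}),\label{wave}\\
-\lambda^{-2}(\mathcal D^k_p\odot\mathcal D^k_q)\big(\psi\cos(\lambda k\cdot x)\big)&=\psi\cos(\lambda k\cdot x)\,p\odot q+O(\lambda^{-1}),\label{null}
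\end{align}
uniformly in $x$. The left side of \eqref{null} belongs to $C_c^\infty(D;\Sym)$ and has zero divergence.

Fix $\varepsilon_1>0$. Using a fine cubic grid, write $\varphi^2=\sum_{j=1}^J\varphi_j^2$ with $\varphi_j\in C_c^\infty(D)$. We arrange that at most eight of the $\varphi_j$ are nonzero at any point, and that $\beta$ is within $\varepsilon_1$ of a constant vector $\beta_j$ on the support of $\varphi_j$. Since $d=3$, there is $k_j$ of length $j$ orthogonal to both $a$ and $\beta_j$. Put
\[
w=\sqrt2\,\lambda^{-1}\sum_j\mathcal D_a^{k_j}\big(\varphi_j\sin(\lambda k_j\cdot x)\big).
\]
Then $w=\curl\Psi$ with $\Psi=O(\lambda^{-1})$. By \eqref{wave},
\[
w=\sqrt2\sum_j\varphi_j\cos(\lambda k_j\cdot x)\,a+O(\lambda^{-1}),
\]
so $|w|\le4|\varphi|+O(\lambda^{-1})$. Expanding the products, we find
\[
(\beta+w)\otimes(\beta+w)=\beta\otimes\beta+\varphi^2a\otimes a+\Theta+O(\varepsilon_1\|\varphi\|_\infty)+O(\lambda^{-1}),
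\]
with an absolute constant in the first error term. Here $\Theta$ is a finite sum of terms $\psi\cos(\lambda k\cdot x)\,p\odot q$ of two kinds. Either $k=k_j$ and $(p,q)=(a,\beta_j)$, or $k$ is one of $2k_j$, $k_i\pm k_j$ with $i\neq j$, and $p=q=a$. In each case $k\ne0$ and $p,q\perp k$.

By \eqref{null}, $\Theta$ differs by $O(\lambda^{-1})$ from a divergence-free element of $C_c^\infty(D;\Sym)$. Let $-R'$ be the sum of all the error terms. The assertion follows on taking $\varepsilon_1$ small and then $\lambda$ large.

{\bf 2.} {\it Let $(\beta,R)$ be admissible, $\Sigma\in C_c^\infty(D;\Sym)$ and $\varepsilon>0$. There is an admissible pair $(\beta+\curl\Psi,\ \Sigma+R')$ with $\Psi\in C_c^\infty(D;\Real^3)$ and}
\[
\|\Psi\|_\infty+\|R'\|_\infty<\varepsilon,\qquad\|\curl\Psi\|_\infty\le C\|R-\Sigma\|_\infty^{1/2}+\varepsilon ,
\]
{\it where $C$ is an absolute constant.}

We may assume $R\ne\Sigma$. Let $a_1,\dots,a_9$ be the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The matrices $a_l\otimes a_l$ span $\Sym$, and their sum is $3\,\mathrm{Id}$. Write $R-\Sigma=\sum r_l\,a_l\otimes a_l$, where the $r_l$ are fixed linear functions of $R-\Sigma$.

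Let $\kappa=2\max_l\|r_l\|_\infty$, and let $\psi\in C_c^\infty(D;[0,1])$ equal $1$ on the support of $R-\Sigma$. The functions $\varphi_l=\psi\sqrt{\kappa+r_l}$ are smooth, and
\[
\sum_l\varphi_l^2\,a_l\otimes a_l=R-\Sigma+3\kappa\psi^2\,\mathrm{Id}.
\]
The last term is annihilated by $P\dv$. Nine applications of Step 1 give the result.

{\bf 3.} {\it The profile.} Choose a sequence $\Sigma_n\in C_c^\infty(D;\Sym)$, every tail of which is dense in this space for the uniform norm. Put $\delta_n=4^{-n}/(1+\|\Sigma_n\|_\infty)$. Starting from $(b_0,R_0)=(0,0)$, we construct admissible pairs $(b_n,R_n)$ and numbers $N_n,\eta_n>0$ by induction.

Step 2, applied to $(b_{n-1},R_{n-1})$ and $\delta_n\Sigma_n$, gives $b_n=b_{n-1}+\curl\Psi_n$ and $R_n$. Write $\curl\Psi_n=\dv F_n$, where $F_n$ is the skew matrix associated with $\Psi_n$. For a small enough $\varepsilon$ in Step 2,
\begin{gather*}
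\|R_n-\delta_n\Sigma_n\|_\infty\le\delta_n/n,\qquad\|b_n-b_{n-1}\|_\infty\le C2^{-n},\\
\|F_n\|_2\le2^{-n}\delta_j^{1/2}\eta_j\qquad(1\le j<n).
\end{gather*}
The second bound holds because $\|R_{n-1}-\delta_n\Sigma_n\|_\infty\le5\cdot4^{-n}$. Now put $\xi_n=\delta_n^{-1/2}b_n$. Let $N_n\ge n$ and $\eta_n$ be given by Lemma \ref{aver} for $\xi=\xi_n$, $M=T_0=n$ and $\varepsilon=1/n$. This completes the induction.

The fields $b_n$ converge uniformly. Their limit $b$ is continuous, solenoidal and supported in $\overline D$. By construction
\begin{equation}\label{tail}
\begin{gathered}
\euler(\xi_n,\xi_n)=P\dv(R_n/\delta_n),\\
\delta_n^{-1/2}b-\xi_n=\dv F^{(n)},\qquad\|F^{(n)}\|_2\le\eta_n ,
\end{gathered}
\end{equation}
where $F^{(n)}=\delta_n^{-1/2}\sum_{j>n}F_j$.

{\bf 4.} {\it Each frequency produces its own stress.} Let $\Sigma\in C_c^\infty(D;\Sym)$, and let $\bar v$ be a solution on $[0,T]$ with the force $P\dv\Sigma$. Along a subsequence $R_n/\delta_n\to\Sigma$ uniformly. Let $\bar v_n$ be the solution with initial value $\bar v(0)$ and force $\euler(\xi_n,\xi_n)$. By \eqref{smooth}, \eqref{tail} and Lemma \ref{stab}, along this subsequence $\bar v_n$ eventually exists on $[0,T]$ and converges to $\bar v$ uniformly in $X$. In particular $T\le n$ and $\|\bar v_n\|_4\le n$ for large $n$.

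Apply to \eqref{one} the control
\[
u_n(t)=\sqrt{2/\delta_n}\;N_n\cos(N_nt).
\]
By \eqref{tail} and Lemma \ref{aver}, the solution issued from $\bar v(0)$ stays within $1/n$ of $\bar v_n+\sqrt2\sin(N_nt)\xi_n$. Stop it at the last zero of $\sin(N_nt)$ in $[0,T]$. These zeros tend to $T$, so $\bar v(T)\in\reach_T(\bar v(0))$.

Finally, replace $\Sigma$ by $s\Sigma/T$ with $s\in\Real$, and let $T\to0$. Lemma \ref{basic} i) gives \eqref{stress}. \ending

\section{APPENDIX}

{\it Proof of Lemma \ref{stab}.} Let $\rho=v-y$. As long as $v$ exists and $\|\rho\|_4\le1$, \eqref{smooth} gives
\[
\|\rho(t)\|_4\le\varrho+C(2M+1)\int_0^t(t-s)^{-7/8}\|\rho(s)\|_4\,ds .
\]
Choose $\kappa$ so that $C(2M+1)\int_0^\infty s^{-7/8}e^{-\kappa s}ds\le1/2$. Then $\|\rho(t)\|_4\le2e^{\kappa t}\varrho$. If $\varrho$ is small, this improves the assumed bound, and the solution continues up to time $T$. \ending

\medskip
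{\it Proof of Lemma \ref{aver}.} We apply Lemma \ref{stab} to $y=\bar v+\sqrt2\sin(Nt)\xi$, which is bounded independently of $N$. The expression in the defect is the sum of three terms:
\begin{align*}
r_1(t)&=\sqrt2\int_0^tN\cos(Ns)S(t-s)\xi\,ds-\sqrt2\sin(Nt)\xi,\\
r_2(t)&=\int_0^tS(t-s)\big(2\sqrt2\sin(Ns)\,\euler(\bar v(s),\xi)-\cos(2Ns)\,\euler(\xi,\xi)\big)\,ds,\\
r_3(t)&=\sqrt2\int_0^tN\cos(Ns)S(t-s)P\dv F\,ds .
\end{align*}

{\bf 1.} In the complexification of $X$,
\[
\int_0^tiNe^{iNs}S(t-s)\xi\,ds=\big(e^{iNt}-S(t)\big)\,iN(iN+A)^{-1}\xi .
\]
Since $-A$ generates a bounded analytic semigroup and has dense domain, $iN(iN+A)^{-1}\xi\to\xi$ as $N\to\infty$. Taking imaginary parts shows that $r_1\to0$ uniformly in $t$.

{\bf 2.} Fix $\delta>0$. By \eqref{smooth}, the parts $s<\delta$ and $s>t-\delta$ of the integral $r_2$ are $O(\delta^{1/8})$. By \eqref{smooth}, \eqref{mild} and analyticity, the solutions $\bar v$ under consideration are equicontinuous for $s\ge\delta$. Hence the coefficients of $\sin(Ns)$ and $\cos(2Ns)$ are bounded and equicontinuous on $\delta\le s\le t-\delta$. Shifting $s$ by half a period shows that this part of the integral tends to zero. Thus $r_2\to0$, uniformly in $t$, $T$ and $\bar v$.

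{\bf 3.} By \eqref{smooth}, $\|r_3\|_4\le CN\eta$. So we take $N$ large and then $\eta$ small. \ending

\medskip
{\it Proof of Lemma \ref{basic}.} i) The linear response $z$ is bounded independently of $T$, and $z(T)\to v_0+g$. By \eqref{smooth}, the defect of $y=z$ is $O(T^{1/8})$. Apply Lemma \ref{stab}.

ii) Let $g$ be the force and $t_j=jT/n$. Replace $g$ by the jumps $\int_{t_{j-1}}^{t_j}g\,dt\in E$ at the times $t_j$. As $n\to\infty$, the new linear responses converge uniformly to the old one. For continuous $g$ this is the convergence of Riemann sums, and the general case follows by density in $L^1$. By Lemma \ref{stab} with $y=v$, the solutions with jumps exist for large $n$, and their endpoints tend to $v(T)$. These endpoints lie in $\reach_{2T}(v(0))$ by \eqref{trans} and the definition of $E$.

iii) Note that $\euler(\xi,\xi)\in X$. Let $s>0$ and $v_0\in X$. For small $T$, let $\bar v$ be the solution on $[0,T]$ with initial value $v_0$ and force $(s/T)\euler(\xi,\xi)$. Apply Lemma \ref{aver} to the direction $\sqrt{s/T}\,\xi$, with $F=0$ and $NT\in\pi\mathbb Z$. Together with ii), it gives $\bar v(T)\in\reach_{2T}(v_0)$. Let $T\to0$ and use i). \ending

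\medskip
{\it Proof of Proposition \ref{per}.} Here $d=2$. Denote by $\mathcal A(\tau,\sigma)$ the propagators on $H$ of the affine equation
\begin{equation}\label{aff}
W'=2\euler(V,W)+\Delta V .
\end{equation}
Their linear parts are the $\Phi(\tau,\sigma)$.

{\bf 1.} Let $W$ be an $H$-valued solution of \eqref{aff} on $[\sigma,\tau]$, and let $\varepsilon>0$. We construct a smooth solenoidal $\widetilde W$, vanishing near $\partial\Omega$, such that on this interval
\begin{equation}\label{cut}
\|\widetilde W-W\|_2+\|\widetilde W'-2\euler(V,\widetilde W)-\Delta V\|_2\le\varepsilon .
\end{equation}
By approximating $W(\sigma)$, we may assume that $W$ is smooth on $\overline\Omega$. Near each boundary component write $W=\nabla^\perp\psi$, with $\psi=0$ on that component. Put
\[
\widetilde W=W-\nabla^\perp\big(\chi(\operatorname{dist}(x,\partial\Omega)/\delta)\,\psi\big),
\]
with $\chi$ as in Section \ref{ex}. The correction and its time derivative are bounded uniformly in $\delta$ and supported in a strip of width $\delta$. So they are $O(\sqrt\delta)$ in $L^2$. For small $\delta$ the strip does not meet the support of $V$, and therefore $\euler(V,\widetilde W)=\euler(V,W)$. This gives \eqref{cut}.

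{\bf 2.} Let $w_\lambda\to w$ in $H$ as $\lambda\to\infty$. Let $v_\lambda$ be the unforced Navier--Stokes solution with initial value $\lambda V(\sigma)+w_\lambda$. We claim that, for $\tau\ge\sigma$,
\begin{equation}\label{limit}
v_\lambda\big((\tau-\sigma)/\lambda\big)-\lambda V(\tau)\to\mathcal A(\tau,\sigma)w\qquad\mbox{in}\ H .
\end{equation}
Take $W=\mathcal A(\cdot,\sigma)w$, and put $y(t)=(\lambda V+\widetilde W)(\sigma+\lambda t)$. This field vanishes near the wall. Its residual is
\begin{align*}
r&=\dot y-\euler(y,y)+Ay\\
&=\lambda\big(\widetilde W'-2\euler(V,\widetilde W)-\Delta V\big)-\euler(\widetilde W,\widetilde W)-\Delta\widetilde W .
\end{align*}
On the interval $0\le t\le(\tau-\sigma)/\lambda$ we therefore have
\[
\int\|r\|_2\,dt\le C\varepsilon+C_\varepsilon/\lambda,\qquad\int\|\nabla y\|_\infty\,dt\le C+C_\varepsilon/\lambda ,
\]
with $C$ independent of $\varepsilon$ and $\lambda$. The energy estimate for $v_\lambda-y$ gives
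\[
\|v_\lambda-y\|_2\le\Big(\|v_\lambda(0)-y(0)\|_2+\int\|r\|_2\,dt\Big)\exp\int\|\nabla y\|_\infty\,dt .
\]
Letting $\lambda\to\infty$ and then $\varepsilon\to0$ proves \eqref{limit}.

{\bf 3.} Let $\theta>\tau$ be a period of $V$. The field $\check V(\sigma)=-V(\theta-\sigma)$ is again an Euler flow, and $\check V(0)=\check V(\theta)=-V(0)$. If $W$ solves \eqref{aff}, then $W(\theta-\sigma)$ solves the same equation with $\check V$ in place of $V$. So the affine propagator of $\check V$ over $[0,\theta]$ is $\mathcal A(\theta,0)^{-1}$.

{\bf 4.} Let $v\in X$ and $s\in\Real$. Starting from $v$, perform the following operations, with $u=0$ during each wait:
\begin{enumerate}
\item[i)] add $\lambda V(0)$ and wait for time $\tau/\lambda$;
\item[ii)] add $s\zeta$ and wait for time $(\theta-\tau)/\lambda$;
\item[iii)] add $-2\lambda V(0)$ and wait for time $\theta/\lambda$;
\item[iv)] add $\lambda V(0)$.
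\end{enumerate}
All the jumps lie in $E$. By \eqref{trans}, the final state $v^\lambda$ belongs to $\reach_{3\theta/\lambda}(v)$. Three applications of \eqref{limit} show that $v^\lambda$ converges in $H$ to
\[
v^\infty=\mathcal A(\theta,0)^{-1}\mathcal A(\theta,\tau)\big(\mathcal A(\tau,0)v+s\zeta\big)=v+s\Phi(0,\tau)\zeta\in X .
\]

Apply the unforced flow for a further time $t>0$. The images of $v^\lambda$ converge in $X$ to the image of $v^\infty$, which therefore lies in $\reach_{2t}(v)$. As $t\to0$, this image tends to $v^\infty$ in $X$. Hence $v^\infty\in\reach(v)$, and $\Phi(0,\tau)\zeta\in E$. \ending

\begin{thebibliography}{99}

\bibitem{Ag} A.~Agrachev, Some open problems, in: {\it Geometric Control Theory and Sub-Riemannian Geometry}, Springer, 2014; arXiv:1304.2590.

\bibitem{AS} A.~Agrachev, A.~Sarychev, Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing, {\it Comm. Math. Phys.} 265 (2006), 673--697.

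\bibitem{BS} Yu.~Baryshnikov, A.~Sarychev, Cyclic vectors of associative matrix algebras and reachability criteria for linear and nonlinear control systems, arXiv:1503.08044.

\bibitem{BDP} R.~Buffe, A.~Duca, H.~Parada, Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces, arXiv:2612.24546.

\bibitem{CS} A.~Choffrut, L.~Sz\'ekelyhidi Jr., Weak solutions to the stationary incompressible Euler equations, {\it SIAM J. Math. Anal.} 46 (2014), 4060--4074.

\bibitem{Co} J.-M.~Coron, {\it Control and Nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{CF} N.~Crouseilles, E.~Faou, Quasi-periodic solutions of the 2D Euler equation, arXiv:1203.3565.

\bibitem{DS} C.~De Lellis, L.~Sz\'ekelyhidi Jr., Dissipative continuous Euler flows, {\it Invent. Math.} 193 (2013), 377--407.

\bibitem{EFR} A.~Enciso, A.~J.~Fern\'andez, D.~Ruiz, Uniformly rotating Euler flows with compactly supported velocity, arXiv:2511.12293.

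\bibitem{EPP} A.~Enciso, J.~Pe\~nafiel-Tom\'as, D.~Peralta-Salas, Steady 3d Euler flows via a topology-preserving convex integration scheme, preprint, 2025.

\bibitem{Gi} Y.~Giga, Analyticity of the semigroup generated by the Stokes operator in $L_r$ spaces, {\it Math. Z.} 178 (1981), 297--329.

\bibitem{GM} Y.~Giga, T.~Miyakawa, Solutions in $L_r$ of the Navier--Stokes initial value problem, {\it Arch. Rational Mech. Anal.} 89 (1985), 267--281.

\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog, J.~Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, {\it Ann. PDE} 4 (2018).

\bibitem{HLZ} F.~Huang, Z.~Liu, Y.~Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.

\bibitem{HLZZ} F.~Huang, Z.~Liu, P.~Zhang, Y.~Zhuo, Global controllability of the Navier--Stokes equations with a scalar control, arXiv:2612.48905.

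\bibitem{Na} J.~Nash, $C^1$ isometric imbeddings, {\it Ann. of Math.} 60 (1954), 383--396.

\bibitem{NR} V.~Nersesyan, M.~Rissel, Localized and degenerate controls for the incompressible Navier--Stokes system, arXiv:2212.01221.

\bibitem{Sa} A.~Sarychev, Global controllability of multidimensional rigid body by few torques, arXiv:0912.2900.

\bibitem{Sh} A.~Shirikyan, Approximate controllability of three-dimensional Navier--Stokes equations, {\it Comm. Math. Phys.} 266 (2006), 123--151.

\bibitem{Te} R.~Temam, {\it Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{Zh} M.~Zhao, Exponential mixing for the 2D Navier--Stokes equation in a bounded domain with localized degenerate noise, arXiv:2612.48902.

\end{thebibliography}

\end{document}
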